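# Optimal Breakdown of Error Scale Estimators in Regression over Convex Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much contamination an estimator of error scale can withstand when the design is fixed, the clean errors have a bounded density and the regression function ranges over a convex class. A fraction $\epsilon$ of the responses are outliers at random positions, with values independent of the clean errors. A further fraction $\eta$ is replaced by an adversary. Let $\nu(t)$ be the limiting number of residual degrees of freedom, per design point, in a random subsample of density $t$, with the fat-shattering dimension playing the role of rank. We assume that this limit exists and does not depend on very large interpolants. For classes of bounded diameter, this always holds along a subsequence.

We prove that finite asymptotic maxbias is attainable if $2\eta<\nu(1-\epsilon)-\nu(\epsilon)$, and that no estimator attains it if the inequality is reversed. The bound is attained within a one-parameter family of estimators, whose members can be made consistent when the error shape is known. Among estimators that tolerate some positive $\eta$, the optimal breakdown point under independent contamination is $\min\{1/2,1-t_c\}$, where $t_c$ is the largest zero of $\nu$. For every convex class, without the assumption on $\nu$, the optimal replacement breakdown point is $(1-\kappa)/2$, where $\kappa$ is the limiting fat-shattering dimension per observation.

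**Keywords and phrases:** Breakdown point, convex class, error scale, explosion, fat-shattering dimension, implosion, maxbias, nonparametric regression, residual degrees of freedom.

## 1. Introduction

Robust smoothing and outlier detection both require an estimate of the error scale, and this estimate is usually needed before the regression function has been fitted. Ghement, Ruiz and Zamar (2006) obtained one by robustifying the difference-based estimator of Rice (1984). For a Lipschitz curve and independent contamination, they showed that an M-scale of consecutive differences has breakdown point $1/2$ when its tuning constant is $3/4$. The corresponding quantile estimator is the lower quartile of the absolute differences. The same constant occurs for pairwise differences in Rousseeuw and Croux (1993) and Croux, Rousseeuw and Hössjer (1994).

Their argument makes little use of smoothness. It applies equally to pairs of responses with a separate unknown mean for each pair, where the regression function cannot be estimated consistently. It does use the random placement of the outliers: at $\epsilon=1/2$, a quarter of the pairs are still clean. This raises a general question. For which regression models can the error scale be estimated robustly, and how does the answer depend on the way the outliers are placed?

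The existing optimality theory concerns mainly equivariant estimators and worst-case replacement of observations. For linear models with $p$ parameters in general position, the estimator of Rousseeuw (1984) has breakdown point about $(n-p)/(2n)$. Müller (1995) and Mizera and Müller (1999) treat arbitrary fixed linear designs. Davies and Gather (2005) and Müller (2013) derive upper bounds, including bounds for scale, from invariance under a group. A general nonparametric class has no such group. Other work treats particular settings: Donoho and Montanari (2015) study Huber's regression estimator when $p$ is proportional to $n$, while Comminges et al. (2021) and González Cázares and Jaramillo Gil (2026) estimate the scale in the presence of a sparse or weak signal.

In this paper, we answer the question for convex classes and fixed designs. We allow a fraction $\epsilon$ of randomly placed outliers together with a fraction $\eta$ of adversarial replacements. Under a convergence and stability condition, the model enters the answer through a single function $\nu$, the residual degrees of freedom of random subsamples. The boundary between finite and infinite asymptotic maxbias is

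$$2\eta=\nu(1-\epsilon)-\nu(\epsilon). \tag{1}$$

The impossibility half of this statement covers all estimators, equivariant or not. The other half is attained by trimming residuals subject to keeping a prescribed number of degrees of freedom. For paired responses, $\nu(t)=t^2/2$, and the optimal rule for random outliers is exactly the lower quartile of the absolute differences. We are not aware of an earlier determination of (1), even for linear models.

The proofs rely on the counting theorem of Vershynin (2005), a volume inequality of the type due to Rogers and Shephard (1958), and the blowing-up principle of Ahlswede, Gács and Körner (1976). The main geometric step shows that shattered sets of a convex class can be extended in approximately the same way as linearly independent sets.

Section 2 describes the model. Section 3 defines the estimators and Section 4 introduces $\nu$. Section 5 contains the optimality theorems and Section 6 deals with consistency. Section 7 works out examples and Section 8 discusses limitations. Proofs are given in the Appendix.

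## 2. Regression Model

We consider the model

$$Y_i=g(x_i)+U_i,\qquad i\in[n]=\{1,\dots,n\},$$

where the $x_i$ are fixed points of an arbitrary space and $g$ belongs to a known class. Both the design and the class may change with $n$. Write $\theta=(g(x_1),\dots,g(x_n))$, and let $K=K_n\subseteq\mathbb R^n$ be the set of possible values of $\theta$.

Let $Z_1,\dots,Z_n$ be independent with distribution $F_0$. Let $O$ contain each index independently with probability $\epsilon\in[0,1/2]$. The errors are

$$U_i=\sigma Z_i\quad(i\notin O),\qquad U_i=u_i\quad(i\in O),$$

where $\sigma>0$ is the parameter of interest. The random vector $u$ is called *admissible* if $(O,u)$ is independent of $Z$. It is otherwise arbitrary. When the $u_i$ are independent draws from a distribution $H$, independent of $O$, the errors are i.i.d. with distribution

$$(1-\epsilon)F_0(\cdot/\sigma)+\epsilon H. \tag{2}$$

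This is the contamination model of Ghement, Ruiz and Zamar (2006).

The statistician observes a vector $y$ with $\mathrm{Ham}(y,Y)\le\eta n$, where $\mathrm{Ham}$ counts the coordinates in which two vectors differ. The adversary who chooses $y$ knows everything, including $Z$.

The following assumptions are in force throughout.

**(A1)** Each $K_n$ is nonempty and convex.

**(A2)** $F_0$ has a bounded density $f_0$.

## 3. Estimators of Error Scale

Let $\pi_I$ denote projection onto the coordinates in $I\subseteq[n]$. A symmetric convex set $N\subseteq\mathbb R^n$ *$\delta$-shatters* $I$ if $\pi_IN\supseteq[-\delta,\delta]^I$. Let $v_\delta(J;N)$ be the largest size of a $\delta$-shattered subset of $J$. This is the fat-shattering dimension (Kearns and Schapire, 1994) in the form it takes for symmetric convex sets. Define

$$d_\delta(J;N)=|J|-v_\delta(J;N).$$

This quantity is nondecreasing in $\delta$, and it increases by $0$ or $1$ when an index is added to $J$.

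Put $L=K-K$. We call $d_\delta(J)=d_\delta(J;L)$ the *residual degrees of freedom* of $J$. For a tuning constant $b\in(0,1)$ and a sequence $\delta_n\downarrow0$ specified in Section 4, define

$$\widehat\sigma_b(y)=\min_{J:\ d_{\delta_n}(J)\ge bn}\ \ \inf_{\theta\in K}\ \max_{i\in J}|y_i-\theta_i|, \tag{3}$$

with $\min\emptyset=\infty$.

**Example 1.** If $K$ is the column space of a matrix $X$ of rank $p$, then $d_\delta(J)=|J|-\operatorname{rank}X_J$ for every $\delta$. Any fit on $J$ can be modified to pass through $p-\operatorname{rank}X_J$ additional points. Hence (3) is the smallest attainable $h$th ordered absolute residual, with $h=p+\lceil bn\rceil$. This is the least quantile of squares scale, which goes back to Rousseeuw (1984).

**Example 2.** Suppose the responses come in $n/2$ pairs, each with its own mean. Then $d_\delta(J)$ is the number of complete pairs in $J$, and $\widehat\sigma_b$ is half the $2b$-quantile of the absolute differences within pairs.

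## 4. Degrees of Freedom Profile

Let $\mathcal B=\{h:\sum_i|h_i|\le n\}$, $L^\circ=L\cap\mathcal B$ and $d^\circ_\delta(J)=d_\delta(J;L^\circ)$. Thus $d_\delta^\circ\ge d_\delta$, and $d^\circ_\delta$ allows only interpolants of bounded average size. Let $R_t$ contain each index independently with probability $t$, and set

$$\nu_n(t,\delta)=n^{-1}E\,d_\delta(R_t),\qquad \nu_n^\circ(t,\delta)=n^{-1}E\,d^\circ_\delta(R_t).$$

Both functions are nondecreasing and 1-Lipschitz in $t$. Our last assumption is the following.

**(A3)** For every $t\in[0,1]$,

$$\lim_{\delta\downarrow0}\liminf_{n\to\infty}\nu_n(t,\delta)=\lim_{\delta\downarrow0}\limsup_{n\to\infty}\nu_n^\circ(t,\delta).$$

We denote the common value by $\nu(t)$ and call $\nu$ the *profile* of the model.

**Remark 1.** Suppose the classes have bounded diameter, in the sense that $L\subseteq R\mathcal B$ for a fixed $R\ge1$. Then $d^\circ_{\delta/R}\le d_\delta$, so (A3) asks only for convergence. By a diagonal argument, every sequence of such models has a subsequence satisfying (A3). Section 7 verifies (A3) for several unbounded classes.

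By another diagonal argument, we can choose $\delta_n\in(0,1]$ decreasing to zero so slowly that $\nu_n(t,\delta_n)\to\nu(t)$ for every $t$. We use such a sequence in (3).

The profile is nondecreasing and 1-Lipschitz, with $\nu(0)=0$. It also satisfies

$$\nu(qt)\le q\,\nu(t),\qquad 0\le q\le1. \tag{4}$$

To see this, obtain $R_{qt}$ by thinning $R_t$, and note that the surviving part of a shattered set is still shattered. Thus $\nu$ vanishes up to

$$t_c=\max\{t\in[0,1]:\nu(t)=0\}$$

and is strictly increasing afterwards.

## 5. Robustness Properties

### 5.1. Maxbias

An *estimator* is a sequence of Borel maps $T_n:\mathbb R^n\to[0,\infty]$. It may depend on $K_n$, $F_0$, $\epsilon$ and $\eta$. Let $T_n^+$ and $T_n^-$ be the supremum and infimum of $T_n(y)$ over all $y$ with $\mathrm{Ham}(y,Y)\le\eta n$. Define

$$S^+(\epsilon,\eta)=\inf\Big\{s>0:\ \sup_{\theta,u}P(T_n^+>s\sigma)\to0\ \text{ for every }\sigma>0\Big\},$$

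$$S^-(\epsilon,\eta)=\sup\Big\{s\ge0:\ \sup_{\theta,u}P(T_n^-<s\sigma)\to0\ \text{ for every }\sigma>0\Big\}.$$

The inner suprema run over $\theta\in K_n$ and admissible $u$. The estimator *explodes* at $(\epsilon,\eta)$ if $S^+=\infty$ and *implodes* if $S^-=0$. Its *maxbias* is

$$\overline B(\epsilon,\eta)=\max\{\log S^+(\epsilon,\eta),\,-\log S^-(\epsilon,\eta)\}.$$

As in the classical definition, $\sigma$ is fixed while $n\to\infty$, and the same bound must serve for every $\sigma$. Since outliers can imitate clean errors, $\overline B$ is nondecreasing in both arguments.

### 5.2. Explosion and Implosion

The first theorem gives conditions under which (3) resists each kind of breakdown.

**Theorem 1.** *Suppose that (A1)–(A3) hold. Let $\epsilon\in[0,1/2]$ and $\eta\ge0$.*

*(i) If $b<\nu(1-\epsilon)-\eta$, then $\widehat\sigma_b$ does not explode at $(\epsilon,\eta)$.*

*(ii) If $b>\nu(\epsilon)+\eta$, then $\widehat\sigma_b$ does not implode at $(\epsilon,\eta)$.*

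In Example 2, $\nu(t)=t^2/2$. Put $b'=1-2b$ and $\eta=0$. The two conditions become $\epsilon(2-\epsilon)<b'$ and $b'<1-\epsilon^2$, which are those of Propositions 1 and 2 in Ghement, Ruiz and Zamar (2006).

The next theorem is our main result. It shows that every estimator is subject to the same trade-off.

**Theorem 2.** *Suppose that (A1)–(A3) hold. Let $\epsilon_0,\epsilon_1\in[0,1/2]$ and $\eta_0,\eta_1>0$. If an estimator does not explode at $(\epsilon_0,\eta_0)$ and does not implode at $(\epsilon_1,\eta_1)$, then*

$$\nu(\epsilon_1)+\eta_1\le\nu(1-\epsilon_0)-\eta_0.$$

Taking the two contamination levels to be equal gives the boundary (1).

**Corollary 1.** *Suppose that (A1)–(A3) hold. If $2\eta<\nu(1-\epsilon)-\nu(\epsilon)$, then $\widehat\sigma_b$ with $b=\{\nu(\epsilon)+\nu(1-\epsilon)\}/2$ has finite maxbias at $(\epsilon,\eta)$. If $2\eta>\nu(1-\epsilon)-\nu(\epsilon)$, then every estimator has infinite maxbias at $(\epsilon,\eta)$.*

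Allowing the levels to differ shows that nothing is gained, as far as breakdown is concerned, by leaving the family (3).

**Corollary 2.** *Suppose that (A1)–(A3) hold, and let $T_n$ have finite maxbias at some point with $\eta>0$. Then there is a single $b\in(0,\nu(1))$ with the following property. Whenever $T_n$ does not explode (respectively, implode) at $(\epsilon,\eta)$, the estimator $\widehat\sigma_b$ does not explode (respectively, implode) at $(\epsilon,\eta')$ for any $0\le\eta'<\eta$.*

### 5.3. Breakdown Points

Define the breakdown points for random and for adversarial outliers by

$$\epsilon^*=\sup\{\epsilon\le1/2:\overline B(\epsilon,\eta)<\infty\text{ for some }\eta>0\},\qquad \eta^*=\sup\{\eta:\overline B(0,\eta)<\infty\},$$

with $\sup\emptyset=0$.

**Remark 2.** The requirement $\eta>0$ in $\epsilon^*$ excludes estimators that are destroyed by altering a vanishing fraction of the sample. Some such requirement is needed. If $g$ were known at $\sqrt n$ design points, those points alone would give a median-based estimator of $\sigma$, although they have no effect on $\nu$.

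**Theorem 3.** *Suppose that (A1)–(A3) hold. The supremum of $\epsilon^*$ over all estimators is*

$$\min\{1/2,\ 1-t_c\}.$$

*If $\nu(1/2)>0$, it is attained by $\widehat\sigma_b$ with $b=\nu(1/2)$. Otherwise it is approached as $b\downarrow0$. The supremum is unchanged if the errors are restricted to the i.i.d. model (2), even with $H=F_0$.*

Thus $\epsilon^*=1/2$ is attained as soon as a random half of the design retains a positive proportion of residual degrees of freedom. That proportion is the tuning constant to use. In Example 2 it is $b=1/8$, which gives the lower quartile.

The result for adversarial outliers does not need (A3).

**Theorem 4.** *Suppose that (A1) and (A2) hold, and let*

$$\kappa=\lim_{\delta\downarrow0}\limsup_{n\to\infty}\frac{v_\delta([n];L)}{n}.$$

*The maximum of $\eta^*$ over all estimators is $(1-\kappa)/2$. If $\kappa<1$, it is attained by $\widehat\sigma_b$ with $b=(1-\kappa)/2$ and $\delta_n\downarrow0$ sufficiently slowly.*

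**Remark 3.** For uniformly bounded classes, $\kappa=0$ holds if and only if the empirical $L_2$ entropy of $K_n$ is $o(n)$ at every fixed radius. One direction follows from Mendelson and Vershynin (2003, Theorem 1), and the other from packing a cube. This entropy condition is the usual one for consistent estimation of $g$ (van de Geer, 2000). Under adversarial placement, then, breakdown point $1/2$ for the scale requires a class that is small enough for regression. Under random placement it does not.

## 6. Consistency

The estimator (3) locates $\sigma$ up to a constant factor. When $F_0$ is known, it can be corrected without changing its breakdown behaviour.

**Theorem 5.** *Suppose that (A1)–(A3) hold, that $F_0$ is known and that $0<b<\nu(1)$. There are an estimator $\widetilde\sigma_b$ and constants $\Gamma,C<\infty$ such that:*

*(i) $\Gamma^{-1}\widehat\sigma_b\le\widetilde\sigma_b\le\Gamma\widehat\sigma_b$ for all data;*

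*(ii) the maxbias of $\widetilde\sigma_b$ is at most $C(\epsilon+\eta)$ whenever $\epsilon+\eta$ is sufficiently small.*

*In particular, without contamination $\widetilde\sigma_b$ is consistent for every $\sigma$, uniformly in $\theta\in K_n$.*

Together with Corollary 1, this gives a dichotomy under (A1)–(A3). If $\nu(1)=0$, every estimator has infinite maxbias for every $\eta>0$. If $\nu(1)>0$, some estimator has maxbias at most proportional to the amount of contamination near the uncontaminated model.

## 7. Examples

Table 1 summarizes four models. The profiles and (A3) are verified at the end of the Appendix.

**Example 3 (Lipschitz regression).** Let $g$ range over the $C$-Lipschitz functions on a metric space. Then $v_\delta(J;L)$ is the largest number of points of $J$ at mutual distances at least $\delta/C$. On $[0,1]$ this number is bounded, so $\nu(t)=t$ for every design, and the boundary is $\epsilon+\eta=1/2$.

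**Example 4 (replicates).** Suppose there are $n/m$ groups of fixed size $m\ge2$, each with its own mean. Then $t_c=0$. Random outliers can be tolerated up to $1/2$, but adversarial outliers only up to $(m-1)/(2m)$. For pairs, the boundary is $2\epsilon+4\eta=1$.

**Example 5 (sparse two-way layouts).** Take an additive model with $k$ row effects and $k$ column effects, observed in $n=\lfloor ck\rfloor$ cells drawn independently and uniformly, where $c>1$. The observations are the edges of a bipartite graph, and $d_\delta(J)$ is the number of independent cycles in $J$. For almost every sequence of layouts, $t_c$ is the percolation threshold $1/c$. Breakdown point $1/2$ is therefore reached at $c=2$, where there are as many effects as observations.

**Example 6 (many regressors).** Let $X$ be an $n\times p$ matrix of independent standard normal entries, with $p/n\to\kappa\in(0,1)$. For almost every sequence of designs, $\nu(t)=(t-\kappa)_+$. For $\kappa<1/2$, the choice in Theorem 3 is the quantile $h\sim n/2$, whereas the choice in Theorem 4 is the classical $h\sim(n+p)/2$.

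**Table 1.** Profiles and optimal breakdown points. Here $\beta$ is the survival probability of a Poisson branching process with mean $ct$.

| Model | $\nu(t)$ | Optimal $\eta^*$ | Optimal $\epsilon^*$ |
|---|---|---|---|
| Lipschitz on $[0,1]$ | $t$ | $1/2$ | $1/2$ |
| $m$ replicates | $t-\{1-(1-t)^m\}/m$ | $(m-1)/(2m)$ | $1/2$ |
| Two-way layout | $t-t(1-\beta)^2-2\beta/c$ | $\nu(1)/2$ | $\min\{1/2,1-1/c\}$ |
| Gaussian design | $(t-\kappa)_+$ | $(1-\kappa)/2$ | $\min\{1/2,1-\kappa\}$ |

## 8. Concluding Remarks

For convex classes satisfying (A3), the contamination that an estimator of error scale can tolerate is determined by the residual degrees of freedom of random subsamples. The clean observations supply $\nu(1-\epsilon)$ of them per design point. Random outliers can counterfeit $\nu(\epsilon)$ of them, and each adversarial replacement can destroy one or create one.

The results have several limitations. We do not decide what happens on the boundary (1). The full boundary is proved for admissible outlier values; for i.i.d. errors, we prove sharpness of the two breakdown points only. The bias bounds are finite but not sharp, and we make no claim about efficiency or rates of convergence. Finally, (3) is a combinatorial optimization problem, for which we give no general fast algorithm.

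## Appendix

In each coordinate space $\mathbb R^J$, we write $Q=[-1,1]^J$ and $\mathcal B=\{z:\sum_{i\in J}|z_i|\le n\}$, and $\mathrm{vol}$ is Lebesgue measure. A nonempty subset of $\mathbb R^\emptyset$ has volume one. Put $\bar f=\max\{1,\sup f_0\}$. Events involving Hamming neighbourhoods are built from projections of Borel sets, so they are measurable after completion.

We use three known facts.

**(F1)** (Vershynin, 2005, Theorem 2.4.) The cardinality of a finite set $\mathcal A\subset\mathbb Z^J$ is at most one plus the sum, over nonempty $I\subseteq J$, of the number of unit cells of $\mathbb Z^I$ contained in the convex hull of $\pi_I\mathcal A$.

**(F2)** (Talagrand, 1995, Proposition 2.1.1.) Under a product probability on $n$ coordinates, let $E$ have probability at least $1/2$. Then the points at Hamming distance more than $\gamma n$ from $E$ have probability at most $2e^{-\gamma^2n}$.

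**(F3)** By the bounded differences inequality, $n^{-1}\{d_\delta(R_t;N)-E\,d_\delta(R_t;N)\}\to0$ in probability, uniformly in $\delta$ and $N$.

Lemmas 1–3 are used to prove Theorem 1. The first says that degrees of freedom are the exponent in the volume of a thin neighbourhood.

**Lemma 1.** *Let $N\subseteq\mathbb R^n$ be nonempty, symmetric and convex. Let $J\subseteq[n]$ and $0<\tau\le1$.*

*(i) For $0<\delta\le1$,*

$$\mathrm{vol}(\pi_JN+\tau Q)\ge\delta^n\tau^{d_\delta(J;N)}.$$

*(ii) For $1\le a\le1/\tau$ and $R\ge3$,*

$$\mathrm{vol}\big((\pi_JN+\tau Q)\cap R\mathcal B\big)\le(33aR)^n\tau^{d_{a\tau}(J;N)}.$$

*In particular, if $N\subseteq\mathcal B$, then $\mathrm{vol}(\pi_JN+\tau Q)\le(100a)^n\tau^{d_{a\tau}(J;N)}$.*

**Proof.** (i) Let $I$ be a largest $\delta$-shattered subset of $J$. Over each point of $[-\delta,\delta]^I$, the fibre of $\pi_JN+\tau Q$ contains a cube of side $2\tau$ in $\mathbb R^{J\setminus I}$. Apply Fubini's theorem.

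(ii) Call the set $M$. Put $r=(a+2)\tau\le R$ and $v=v_{a\tau}(J;N)$. By averaging, some translate of the lattice $2r\mathbb Z^J$ has at least $\mathrm{vol}(M)/(2r)^{|J|}$ points in $M$. We bound their number by (F1).

Suppose $\pi_IM$ contains a cell of side $2r$. By symmetry and convexity it contains $rQ$, so $\pi_IN+\tau Q\supseteq(a+2)\tau Q$. Comparing support functions shows that the closure of $\pi_IN$ contains $(a+1)\tau Q$. Hence $\pi_IN\supseteq a\tau Q$, and $k=|I|\le v$.

The number of cells in $\pi_IM\subseteq R\mathcal B$ is at most

$$\frac{(2Rn)^k}{k!\,(2r)^k}\le e^n(R/r)^v.$$

Summing over at most $2^n$ sets $I$ gives

$$\mathrm{vol}(M)\le(2e)^n(2r)^{|J|}(R/r)^v\le(12eaR)^n\tau^{|J|-v}.$$

For the last assertion, take $R=3$. ∎

**Lemma 2.** *Let $M\subseteq\mathbb R^J$ be nonempty, bounded, symmetric and convex. Let $J_0\subseteq J$ and $M_0=\{z\in\mathbb R^{J\setminus J_0}:(0,z)\in M\}$. Then*

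$$2^{-n}\,\mathrm{vol}(M_0)\,\mathrm{vol}(\pi_{J_0}M)\le\mathrm{vol}(M)\le\mathrm{vol}(M_0)\,\mathrm{vol}(\pi_{J_0}M).$$

**Proof.** By convexity, the fibre of $M$ over each point of $\frac12\pi_{J_0}M$ contains a translate of $\frac12M_0$. This gives the first inequality. The fibres over $w$ and $-w$ are reflections of each other, and $M_0$ contains half their sum. By the Brunn–Minkowski inequality, $M_0$ has the largest volume among all fibres. This gives the second inequality. ∎

**Lemma 3.** *Let $\mathcal C\subseteq\mathbb R^n$ be convex, with $\mathcal C-\mathcal C\subseteq L/\lambda$ for some $\lambda\in(0,1]$. Fix $O\subseteq[n]$, $A\ge1$ and $\delta,\gamma\in(0,1]$, and put*

$$\tau=\{\delta/(800A\bar f)\}^{1/\gamma}.$$

*Let $\zeta_i=Z_i$ for $i\notin O$, and let the other $\zeta_i$ be fixed numbers. With probability at least $1-2^{-n}$, no set $J$ satisfies all three of the following conditions:*

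$$d_{\lambda\tau}(J)\ge d^\circ_\delta(J\cap O)+\gamma n,\qquad |Z_i|\le A\ \text{ on }J\setminus O,\qquad \pi_J\zeta\in\pi_J\mathcal C+\tfrac\tau2Q.$$

**Proof.** Fix $J$ satisfying the first condition, and put $J_0=J\cap O$. The values of $\pi_{J\setminus O}Z$ satisfying the other two conditions form a convex set $E$. Let

$$M=\big(\pi_J(L/\lambda)+\tau Q\big)\cap3A\mathcal B.$$

If $z\in E$, then $E-z\subseteq M_0$, so $\mathrm{vol}(E)\le\mathrm{vol}(M_0)$.

Lemma 1(ii) gives $\mathrm{vol}(M)\le(99A)^n\tau^{d_{\lambda\tau}(J)}$. Since $M\supseteq\pi_JL^\circ+\tau Q$, Lemma 1(i) gives $\mathrm{vol}(\pi_{J_0}M)\ge\delta^n\tau^{d^\circ_\delta(J_0)}$. By Lemma 2,

$$P(\pi_{J\setminus O}Z\in E)\le\bar f^{\,n}\,\mathrm{vol}(M_0)\le(198A\bar f/\delta)^n\tau^{\gamma n}\le4^{-n}.$$

Sum over the $2^n$ sets $J$. ∎

**Proof of Theorem 1.** For $\gamma>0$ to be chosen, take $A\ge1$ with $P(|Z_1|>A)\le\gamma/2$. With probability tending to one, at most $\gamma n$ indices have $|Z_i|>A$.

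(i) Choose $\gamma$ with $b<\nu(1-\epsilon)-\eta-2\gamma$. By (F3), with probability tending to one, $d_{\delta_n}([n]\setminus O)\ge\{\nu(1-\epsilon)-\gamma\}n$. Remove from $[n]\setminus O$ the replaced indices and those with $|Z_i|>A$. The remaining set has at least $bn$ degrees of freedom, and the true $\theta$ fits it within $A\sigma$. Hence $S^+\le A$.

(ii) Choose $\gamma$ with $b>\nu(\epsilon)+\eta+4\gamma$. By (A3) and (F3), there is $\delta\in(0,1]$ such that $d^\circ_\delta(O)\le\{\nu(\epsilon)+2\gamma\}n$ with probability tending to one. Let $\tau$ be as in Lemma 3. It does not depend on $\sigma$.

Suppose that $\widehat\sigma_b(y)<\tau\sigma/2$. Take a set witnessing this in (3), and remove the replaced indices and those with $|Z_i|>A$. The remaining set $J$ satisfies

$$d_{\delta_n}(J)\ge(b-\eta-\gamma)n\ge d^\circ_\delta(J\cap O)+\gamma n.$$

Put $\zeta=U/\sigma$, $\mathcal C=(K-\theta)/\sigma$ and $\lambda=\min\{1,\sigma\}$. Once $\delta_n\le\lambda\tau$, the set $J$ satisfies all three conditions of Lemma 3. Conditionally on $(O,u)$, such a set exists with probability at most $2^{-n}$. Hence $S^-\ge\tau/2$. ∎

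Lemmas 4 and 5 are needed for Theorem 2. Lemma 4 is the approximate extension property. It provides coordinates on which the regression function can be moved freely while it stays almost fixed on a given set $J_0$.

**Lemma 4.** *Let $J_0\subseteq J\subseteq[n]$, $0<\delta\le1$, $0<\tau<1$ and $1\le a\le1/\tau$. Put $N=\{h\in L^\circ:|h_i|\le\tau\text{ on }J_0\}$. There is a set $I\subseteq J\setminus J_0$ that is $\delta$-shattered by $L^\circ$, is $a\tau$-shattered by $N$, and satisfies*

$$|J\setminus(J_0\cup I)|\le d^\circ_\delta(J)-d_\tau(J_0)+n\,\frac{\log(10^4a/\delta)}{\log(1/\tau)}.$$

**Proof.** Let $I_0$ be a largest subset of $J$ that is $\delta$-shattered by $L^\circ$. Put $J_1=I_0\setminus J_0$ and $J'=J_0\cup J_1$. Since $I_0\subseteq J'$,

$$d^\circ_\delta(J')=d^\circ_\delta(J)-|J\setminus J'|.$$

Apply Lemma 2 to $M=\pi_{J'}L^\circ+\tau Q$. Its projection is $\pi_{J_0}L^\circ+\tau Q$ and its central fibre is $M_0=\pi_{J_1}N+\tau Q$. Lemma 1 then gives

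$$\delta^n\tau^{d^\circ_\delta(J')}\le\mathrm{vol}(M)\le100^n\tau^{d^\circ_\tau(J_0)}\cdot(100a)^n\tau^{d_{a\tau}(J_1;N)}.$$

Taking logarithms and using $d^\circ_\tau\ge d_\tau$, we obtain

$$d_{a\tau}(J_1;N)\le d^\circ_\delta(J')-d_\tau(J_0)+n\,\frac{\log(10^4a/\delta)}{\log(1/\tau)}.$$

Let $I$ be a largest subset of $J_1$ that is $a\tau$-shattered by $N$. It is contained in $I_0$, so it is $\delta$-shattered by $L^\circ$. Finally, $|J\setminus(J_0\cup I)|=|J\setminus J'|+d_{a\tau}(J_1;N)$. ∎

In the model, $\theta$ is fixed before the errors are drawn. Lemma 5 shows that a robust estimator must also cope with a small perturbation of $\theta$ that depends on the errors. For $D\subseteq\mathbb R^n$, let $D[r]$ be the set of $y$ such that every vector within Hamming distance $rn$ of $y$ lies in $D$.

**Lemma 5.** *Fix $\sigma$, $\epsilon$, a Borel set $D$ and $0<2\gamma<\eta$. Suppose that*

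$$P(\theta+U\in D[\eta])\ge3/4$$

*for every $\theta\in K$ and every admissible $u$. Let $\Theta$ be uniform on a polytope $K'\subseteq K$, within its affine hull. Let $U$ be an error vector with admissible $u$, and let $\xi$ be a random point of $K'$, with $(U,\xi)$ independent of $\Theta$. Then, for $0<s<1$,*

$$P\big((1-s)\Theta+s\xi+U\notin D[\eta-2\gamma]\big)\le4(1-s)^{-n}e^{-\gamma^2n}.$$

*If $U$ has i.i.d. coordinates, it suffices that the hypothesis hold for this $U$ and every $\theta\in K$.*

**Proof.** Given $(U,\xi)$, the vector $(1-s)\Theta+s\xi$ has density at most $(1-s)^{-n}$ with respect to the law of $\Theta$. It is therefore enough to show that, for each fixed $\theta\in K$,

$$P(\theta+U\notin D[\eta-2\gamma])\le4e^{-\gamma^2n}.$$

For i.i.d. errors this follows directly from (F2).

In general, write $U=U(O,u,Z)$. Call a set $O$ *good* if

$$P_Z\big(\theta+U(O,u,Z)\in D[\eta]\big)\ge1/2\quad\text{for every fixed }u\in\mathbb R^n.$$

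Assign to each set that is not good a vector $u$ violating this inequality. The resulting $u$ is a function of $O$, so it is admissible. The hypothesis then implies that $O$ is good with probability at least $1/2$.

By (F2), except with probability $2e^{-\gamma^2n}$, the set $O$ differs from a good set $O'$ in at most $\gamma n$ indices. In that case $U(O,u,Z)$ and $U(O',u,Z)$ differ in at most $\gamma n$ coordinates. Hence, for every $u$,

$$P_Z\big(\theta+U(O,u,Z)\in D[\eta-\gamma]\big)\ge1/2.$$

Apply (F2) again, this time to $Z$ given $(O,u)$. ∎

**Proof of Theorem 2.** Suppose that $S^+(\epsilon_0,\eta_0)<\Gamma$ and $S^-(\epsilon_1,\eta_1)>1/\Gamma$ for some finite $\Gamma>1$, but that

$$\Delta:=\nu(1-\epsilon_0)-\nu(\epsilon_1)<\eta_0+\eta_1.$$

We couple two samples with very different scales so that they agree in all but about $\Delta n$ coordinates.

*Step 1: constants.* Choose the following in order. None depends on $n$.

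1. $\gamma>0$ with $2\gamma<\min\{\eta_0,\eta_1\}$ and $\Delta+17\gamma<\eta_0+\eta_1$.
2. $A\ge1$ with $P(|Z_1|>A)\le\gamma/2$.
3. $\omega>0$ such that $Z_1$ and $Z_1+x$ are within total variation distance $\gamma$ for $|x|\le\omega$. This is possible because translation is continuous in $L_1$.
4. $\delta\in(0,1]$ with $\nu_n^\circ(1-\epsilon_0,\delta)\le\nu(1-\epsilon_0)+\gamma$ for large $n$.
5. $\Lambda>\max\{\Gamma^2,\,A/(\delta\omega\gamma)\}$, and then $a\ge\max\{1,\,A\Lambda/\omega\}$.
6. $\tau\in(0,1/a)$ with $\log(10^4a/\delta)\le\gamma\log(1/\tau)$.
7. $\sigma_0>0$ and $\sigma_1=\Lambda\sigma_0$, so small that
$$s_0=A\sigma_0/\delta,\qquad s_1=A\sigma_1/(a\tau),\qquad s=s_0+s_1$$
satisfy $1-s\ge e^{-\gamma^2/2}$.

The sets $D_0=\{T_n\le\Gamma\sigma_0\}$ and $D_1=\{T_n\ge\sigma_1/\Gamma\}$ are disjoint. For large $n$, the set $D_j$ satisfies the hypothesis of Lemma 5 with $(\sigma_j,\epsilon_j,\eta_j)$.

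*Step 2: outlier positions.* Assign each index independently to $O_0$ with probability $\epsilon_0$, to $O_1$ with probability $\epsilon_1$, and to neither set otherwise. Apply Lemma 4 with $J=[n]\setminus O_0$ and $J_0=O_1$. This gives a partition

$$[n]=O_0\cup O_1\cup I\cup W.$$

By (A3) and monotonicity in the resolution, $\liminf_n\nu_n(\epsilon_1,\tau)\ge\nu(\epsilon_1)$. Thus, by (F3), with probability tending to one,

$$d^\circ_\delta(J)\le\{\nu(1-\epsilon_0)+2\gamma\}n,\qquad d_\tau(O_1)\ge\{\nu(\epsilon_1)-\gamma\}n.$$

On this event,

$$|W|\le(\Delta+4\gamma)n. \tag{5}$$

*Step 3: regression functions.* For $i\in I\cup W$, draw $Z_i^0$ and $Z_i^1$ independently from $F_0$. The two shattering properties of $I$ provide $h^j\in s_jL^\circ$, for $j=0,1$, such that

$$h_i^j=\sigma_jZ_i^j\,1\{|Z_i^j|\le A\}\quad(i\in I),\qquad |h_i^1|\le s_1\tau\le\omega\sigma_0\quad(i\in O_1). \tag{6}$$

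We choose $h^j$ as a measurable function of $(O_0,O_1,\pi_IZ^j)$ alone, as follows. For each of the finitely many pairs $(O_0,O_1)$, fix an interpolant for every vertex of the two shattered cubes. Obtain all other interpolants as convex combinations of these.

Write each vertex interpolant as a difference of two points of $K$, and let $K'$ be the convex hull of all these points. Then $h^j\in s_j(K'-K')$. Hence $h^1-h^0=s(\xi^0-\xi^1)$ for random points $\xi^0,\xi^1\in K'$.

Let $\Theta$ be uniform on $K'$ and independent of all other variables, including those drawn below. Set

$$\theta^j=(1-s)\Theta+s\xi^j,\qquad\text{so that}\qquad\theta^0-\theta^1=h^1-h^0.$$

*Step 4: outlier values.* Given the variables drawn so far, other than $\Theta$, make the following draws independently across indices.

- For $i\in O_0$, draw $(V_i,Z_i^1)$ with both marginals $F_0$, maximizing the probability that $Z_i^1=V_i-h_i^0/\sigma_1$. Put $u_i^0=\sigma_1V_i-h_i^1$.
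- For $i\in O_1$, draw $(V_i,Z_i^0)$ with both marginals $F_0$, maximizing the probability that $V_i=Z_i^0+h_i^1/\sigma_0$. Put $u_i^1=\sigma_0V_i-h_i^0$.

Complete $Z^j$ on $O_j$ by independent draws from $F_0$, and put $u^j=0$ off $O_j$.

We check that $u^0$ is admissible. Given $(O_0,O_1)$, the coordinates of $Z^0$, $\pi_IZ^1$ and $\pi_{O_0}V$ are i.i.d. with law $F_0$. Indeed, they include only one member of each coupled pair, and that member has conditional law $F_0$. The vector $u^0$ is a function of $O_0$, $O_1$, $\pi_IZ^1$ and $\pi_{O_0}V$. Hence $(O_0,u^0)$ is independent of $Z^0$. In the same way, $(O_1,u^1)$ is independent of $Z^1$.

Let $U^j$ be the errors built from $(\sigma_j,O_j,u^j,Z^j)$, and let $Y^j=\theta^j+U^j$.

*Step 5: comparison of the samples.* We have

$$Y_i^0-Y_i^1=\begin{cases}
(\sigma_0Z_i^0-h_i^0)-(\sigma_1Z_i^1-h_i^1),&i\in I,\\
\sigma_1(V_i-h_i^0/\sigma_1-Z_i^1),&i\in O_0,\\
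\sigma_0(Z_i^0+h_i^1/\sigma_0-V_i),&i\in O_1.
\end{cases}$$

By (6), this is nonzero with probability at most $\gamma$ for each $i\in I\cup O_1$. The same is true for $i\in O_0$ whenever $|h_i^0|\le\omega\sigma_1$. Since $\sum_i|h_i^0|\le s_0n$, the number of exceptional indices is at most

$$\frac{s_0n}{\omega\sigma_1}=\frac{An}{\delta\omega\Lambda}\le\gamma n.$$

The expected number of disagreements outside $W$ is therefore at most $2\gamma n$. By Markov's inequality and (5), with probability at least $3/4-o(1)$,

$$\mathrm{Ham}(Y^0,Y^1)\le(\Delta+12\gamma)n\le\lfloor(\eta_0-2\gamma)n\rfloor+\lfloor(\eta_1-2\gamma)n\rfloor.$$

By Lemma 5, $Y^j\in D_j[\eta_j-2\gamma]$ except with probability $4e^{-\gamma^2n/2}$. For large $n$, all three events occur together with positive probability. When they do, some vector $y$ lies within distance $(\eta_j-2\gamma)n$ of $Y^j$ for both $j$. This $y$ belongs to $D_0\cap D_1$, a contradiction. ∎

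**Proof of Corollaries 1 and 2.** Corollary 1 is immediate from Theorems 1 and 2.

For Corollary 2, let $b$ be the supremum of $\nu(\epsilon)+\eta$ over the points with $\eta>0$ at which $T_n$ does not implode. By Theorem 2, $b\le\nu(1-\epsilon)-\eta$ at every point with $\eta>0$ at which $T_n$ does not explode. Both sets of points are nonempty, so $0<b<\nu(1)$. Decreasing $\eta$ makes the inequalities strict, and Theorem 1 applies. ∎

**Proof of Theorem 3.** If $\nu(1/2)>0$, then (4) gives $\nu(\epsilon)<\nu(1/2)<\nu(1-\epsilon)$ for every $\epsilon<1/2$. If $\nu(1/2)=0$ and $\epsilon<1-t_c$, then $\nu(\epsilon)=0<\nu(1-\epsilon)$. In both cases Theorem 1, with small $\eta$, gives the stated performance of $\widehat\sigma_b$.

For the upper bound, we show that the maxbias is infinite whenever $2\eta>\nu(1-\epsilon)$, even for the i.i.d. errors (2) with $H=F_0$. This covers every $\epsilon\ge1-t_c$ and $\eta>0$.

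Suppose instead that $1/\Gamma<S^-$ and $S^+<\Gamma$ in this restricted model. Put $\Delta=\nu(1-\epsilon)$, $\epsilon_0=\epsilon$ and $\eta_0=\eta_1=\eta$. Choose $\gamma,A,\omega,\delta$ as in Step 1, and take $\sigma_1=2\Gamma^2\sigma_0$. Put $s_j=A\sigma_j/\delta$ and $s=s_0+s_1$. Take $\sigma_0$ so small that $1-s\ge e^{-\gamma^2/2}$ and $s\le\gamma\omega$.

Use the same outlier set $O$ for both samples. Let $I$ be a largest subset of $[n]\setminus O$ that is $\delta$-shattered by $L^\circ$, and let $W=[n]\setminus(O\cup I)$. Then $|W|=d^\circ_\delta([n]\setminus O)$, so (5) holds with probability tending to one.

Construct $h^j\in s_jL^\circ$ and $\theta^j$ as in Step 3, using only the first condition in (6). For $i\in O$, draw $(u_i^0,u_i^1)$ with both marginals $F_0$, independently across indices, maximizing the probability that

$$u_i^1=u_i^0+h_i^1-h_i^0.$$

Each error vector $U^j$ is then i.i.d. with law $(1-\epsilon)F_0(\cdot/\sigma_j)+\epsilon F_0$.

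At most $sn/\omega\le\gamma n$ indices have $|h_i^1-h_i^0|>\omega$. The expected number of disagreements outside $W$ is thus again at most $2\gamma n$. The end of Step 5, with the i.i.d. case of Lemma 5, gives a contradiction. ∎

**Proof of Theorem 4.** Here $O$ is empty. Choose $\delta_n\downarrow0$ so slowly that $\liminf_n d_{\delta_n}([n])/n\ge1-\kappa$. When $\epsilon=0$, this is the only consequence of (A3) used in the proof of Theorem 1, with $1-\kappa$ in place of $\nu(1)$. Hence $\widehat\sigma_b$ with $b=(1-\kappa)/2$ has finite maxbias for every $\eta<(1-\kappa)/2$.

Conversely, let $2\eta>\Delta:=1-\kappa$, and choose $\gamma$ as in Step 1. There is $\delta>0$ such that $d_\delta([n])\le(\Delta+\gamma)n$ for infinitely many $n$. For these $n$, repeat the upper-bound argument of Theorem 3 with $O=\emptyset$ and with $L$ in place of $L^\circ$. The constraint $h^j\in s_j\mathcal B$ was used there only to control the coordinates in $O$, so it is not needed. ∎

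**Proof of Theorem 5.** Put $\alpha=\nu(1)/7$, $m=\lceil\alpha n\rceil$ and $\lambda_n=\sqrt{\delta_n}$. Let $\|h\|_L=\inf\{r>0:h\in rL\}$, and define

$$q_k(y)=\min_{|J|\ge n-k}\ \inf_{h\in\mathbb R^n}\Big\{\max_{i\in J}|y_i-h_i|+\lambda_n\|h\|_L\Big\}.$$

This function is positively homogeneous in $y$ and nonincreasing in $k$. It satisfies

$$q_{k+r}(y')\le q_k(y)\ \text{ if }\mathrm{Ham}(y,y')\le r,\qquad |q_k(y+h)-q_k(y)|\le\lambda_n\ \text{ if }h\in L. \tag{7}$$

Choose $A\ge1$ with $P(|Z_1|>A)\le\alpha/2$. Let $\tau$ be given by Lemma 3 with $\delta=1$ and $\gamma=\alpha$. We claim that, with probability tending to one,

$$\tau/2\le q_{4m}(Z)\le q_m(Z)\le A. \tag{8}$$

The upper bound follows by taking $h=0$. If the lower bound fails, then some $h\in L/(2\lambda_n)$ fits $Z$ within $\tau/2$ on at least $n-4m$ indices. Removing those with $|Z_i|>A$ leaves, with probability tending to one, a set $J$ of size at least $n-5m$. For large $n$, we have $\lambda_n\tau\ge\delta_n$ and hence

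$$d_{\lambda_n\tau}(J)\ge d_{\delta_n}([n])-5m\ge\alpha n.$$

Lemma 3, with $O=\emptyset$ and $\mathcal C=L/(2\lambda_n)$, now proves the claim.

Define

$$\ell(y)=\frac1m\sum_{k=2m}^{3m-1}\log q_k(y).$$

Suppose that (8) holds and that $\mathrm{Ham}(y,Z)\le r\le m$. By (7), $q_{k+r}(Z)\le q_k(y)\le q_{k-r}(Z)$. Summing and cancelling common terms gives

$$|\ell(y)-\ell(Z)|\le\frac rm\log\frac{2A}\tau. \tag{9}$$

Let $\mu_n$ be a median of $\ell(Z)$, which is finite for large $n$. By (F2), with probability tending to one, $Z$ lies within Hamming distance $n^{2/3}$ of each of the sets $\{\ell\le\mu_n\}$ and $\{\ell\ge\mu_n\}$. Thus (9) implies that $\ell(Z)-\mu_n\to0$ in probability.

Fix $\theta^\circ\in K$, and put

$$T_n(y)=\exp\{\ell(y-\theta^\circ)-\mu_n\}.$$

For any permitted observation $y$, the vector $(y-\theta)/\sigma$ differs from $Z$ in at most $|O|+\eta n$ coordinates. Replacing $\theta$ by $\theta^\circ$ changes each $q_k$ by at most $\lambda_n/\sigma\to0$. Therefore, if $\epsilon+\eta<\alpha$, then (8) and (9) give

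$$|\log(T_n(y)/\sigma)|\le(\epsilon+\eta)\,\alpha^{-1}\log(2A/\tau)+o_P(1),$$

uniformly in $\theta$, $u$ and $y$.

Finally, since $0<b<\nu(1)$, Theorem 1 applies to $\widehat\sigma_b$ at some point with both $\epsilon$ and $\eta$ positive. Hence there is $\Gamma$ such that, at all smaller contamination levels, the interval $[\widehat\sigma_b/\Gamma,\ \Gamma\widehat\sigma_b]$ contains $\sigma$ with probability tending to one. Let $\widetilde\sigma_b$ be the point of this interval nearest to $T_n$. Then (i) holds by construction. When the interval contains $\sigma$, this projection cannot increase the logarithmic error, which proves (ii). ∎

**Verification of the examples.**

*Example 3.* The set $L$ consists of the restrictions of $2C$-Lipschitz functions. Every assignment of values in $[-\delta,\delta]$ on $I$ extends to such a function exactly when the points of $I$ are at mutual distances at least $\delta/C$. The extension can be truncated to $[-\delta,\delta]$, so $d_\delta^\circ=d_\delta$ for $\delta\le1$. On $[0,1]$, we have $v_\delta([n];L)\le1+C/\delta$.

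*Examples 4 and 5.* Consider any design matrix with integer entries and absolute row sums at most $q$, where $q\ge1$. Let $I\subseteq J$ index a row basis of $X_J$. Coefficient vectors with entries in $[-1/q,1/q]$ give elements of $L^\circ$. Since $X_I$ has a nonzero integer minor of order $|I|$, we have $\mathrm{vol}(\pi_IL^\circ)\ge q^{-n}$. Lemma 1(ii) gives $q^{-n}\le100^n\delta^{d^\circ_\delta(I)}$, so that

$$0\le d^\circ_\delta(J)-d_\delta(J)\le n\,\frac{\log(100q)}{\log(1/\delta)}.$$

Thus (A3) reduces to convergence of the expected rank of a random subsample, divided by $n$.

In Example 4, the rank is the number of groups represented in the subsample. In Example 5, it is $2k$ minus the number of connected components. The subsampled graph converges locally to a Poisson branching process with mean $ct$. As for the random graphs of Erdős and Rényi (1960), the number of components per vertex therefore tends to $(1-\beta)-ct(1-\beta)^2/2$. The bounded differences inequality gives almost sure convergence over layouts. The resulting profile has derivative $\beta^2$, which is positive exactly when $ct>1$.

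*Example 6.* Almost surely, $d_\delta(J)=(|J|-p)_+$ for all $J$. Fix $0<\gamma<\kappa$. Choose $I\subseteq R_t$, independently of $X$, with $|I|=\min\{|R_t|,\lfloor(\kappa-\gamma)n\rfloor\}$. Except with exponentially small probability, the smallest singular value of $X_I$ is at least $c_\gamma\sqrt n$ and the largest singular value of $X$ is at most $3\sqrt n$ (Davidson and Szarek, 2001).

On this event, the minimum-norm coefficient vector interpolating any point of $[-\delta,\delta]^I$ gives a fitted vector of Euclidean norm at most $3\delta\sqrt n/c_\gamma$. This vector lies in $\mathcal B$ when $\delta\le c_\gamma/3$, so $I$ is $\delta$-shattered by $L^\circ$. Markov's inequality and the Borel–Cantelli lemma, followed by $\gamma\downarrow0$, give (A3) with $\nu(t)=(t-\kappa)_+$ for almost every sequence of designs. ∎
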